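# THE NUMBER OF SOLUTIONS OF THE $C_M$-EMBEDDED PROBLEM WITH DISJOINT CONVEX OBSTACLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We count the strictly locally largest Euclidean balls that avoid $m$ pairwise disjoint convex bodies in $\mathbf R^n$. Their number is at most linear in the plane, and at most of order $m^{\lceil n/2\rceil}$ when the bodies are equal balls. We prove that for every fixed $n\ge3$ the greatest possible number is of order $m^n$. This order is attained by global solutions of the design centering problem in a spherical container. The obstacles can be translates of one smooth, strictly convex body, which depends on $m$ and is arbitrarily close, in the Hausdorff metric, to any given convex body. The construction also shows that, for $n\ge3$ and for most convex bodies in the sense of Baire, $m$ translates can enclose order $m^n$ holes.

**Keywords.** Design centering, $C_M$-embedded problem, complementary convex constraints, largest empty ball, union of translates.

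## INTRODUCTION

Let $C\subset\mathbf R^n$ be a closed ball, and let $D_1,\dots,D_m$ be pairwise disjoint convex bodies in its interior, called obstacles. The $C_M$-embedded problem with the Euclidean norm is then

$$\max_{x\in S}\ \min_{y\in bd\,S}\|x-y\|^2,\qquad S=C\setminus\bigcup_{j=1}^m int\,D_j. \tag{P}$$

Xia, Strodiot and Nguyen [1] classify a center $x$ by the shape of $bd\,S$ at the points $y$ where its ball touches. For smooth, strictly convex obstacles, their *strict $\vee$-points* are the centers whose balls touch obstacles only. By [1, Optimality Condition 2.3], such a point is locally optimal exactly when the vectors $x-y$ positively span $\mathbf R^n$. It is then a strict local maximizer of

$$d(x)=\min_j\ dist(x,D_j).$$

We ask how many points can pass this test, and how many of them can solve (P) simultaneously.

Earlier work bearing on this question counts *holes*, that is, bounded components of the complement of a union. Each hole of $\{d\le r\}$ contains a local maximizer of $d$.

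Kovalev [2] proved that $m$ arbitrary convex sets have $O(m^n)$ holes, an order attained by thin plates crossing one another. For equal balls the largest order is $m^{\lceil n/2\rceil}$, by the Upper Bound Theorem and a construction of Edelsbrunner and Pach [3]. For parallel sets of disjoint polyhedra in $\mathbf R^3$, Agarwal and Sharir [4] proved a nearly quadratic bound in the total number of vertices. Halperin, Kerber and Shaharabani [5] treat all radii at once for disjoint convex polyhedra, by means of their Voronoi diagram.

The closest result is due to Aronov, Cheong, Dobbins and Goaoc [6]. They built a convex body in $\mathbf R^3$ of which $m$ translates can enclose order $m^3$ holes. In our terms, this concerns point obstacles and a specially designed distance function in dimension three. We borrow from [6] the idea of shaping one convex body so that it returns many times to a narrow part of the free space.

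Our purpose is to settle the order of growth for the Euclidean distance in every dimension. Let $N(n,m)$ be the greatest number of strict local maximizers of $d$ for at most $m$ pairwise disjoint convex bodies. We prove

$$\Big\lfloor\frac{m-n-2}{2n}\Big\rfloor^{n}\le N(n,m)\le\binom{m-1}{n},\qquad n\ge3,\quad m\ge5n+2,$$

whereas $N(2,m)\le2m-4$ for $m\ge3$. The upper bounds adapt known arguments. The new result is the lower bound, Theorem 1.5, which is attained by global solutions of (P) with translates of a single body. Section 2 extends the result of [6] to all $n\ge3$, to bodies $C^2$-close to a ball, and to most convex bodies.

The following notation is used.

- $B$ is the closed unit ball. Points of $\mathbf R^n$ are written $x=(t,z)\in\mathbf R\times\mathbf R^{n-1}$, and $e=(1,0)$.
- $u_1,\dots,u_n\in\mathbf R^{n-1}$ are unit vectors forming a regular simplex. Thus $\sum u_p=0$ and $\max_p\langle u_p,z\rangle\ge\|z\|/(n-1)$.
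- An *oval* is a convex body with $C^\infty$ boundary and positive principal curvatures.

We need four standard facts; see [7] for the first three. Ovals are dense among convex bodies. An oval with all principal curvatures less than $1$ equals $D+B$ for an oval $D$, so it contains each unit ball tangent to it from the inner side. An oval with all principal curvatures greater than $1$ lies in each such ball, and meets its boundary only at the point of tangency. Finally, by Hadamard's theorem, a compact connected smooth hypersurface with positive principal curvatures bounds an oval.

## 1. THE NUMBER OF SOLUTIONS

The first proof is the nerve argument of [6, Section 5], arranged to cover all radii together. The planar part is the usual Voronoi argument.

**Theorem 1.1.** *For any $m$ convex bodies in $\mathbf R^n$, $n\ge2$, the function $d$ has at most $\binom{m-1}{n}$ strict local maximizers. If $n=2$, $m\ge3$ and the bodies are pairwise disjoint, it has at most $2m-4$.*

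**Proof.** Put $d_j=dist(\cdot,D_j)$, a convex function. For each nonempty $I\subset\{1,\dots,m\}$ choose a minimizer $y_I$ of $\max_{j\in I}d_j$. Let $\Delta$ be the simplex with vertices $1,\dots,m$. Define $\Phi:\Delta\to\mathbf R^n$ by sending the barycenter of the face $I$ to $y_I$ and extending affinely over the barycentric subdivision.

Let $x_1,\dots,x_N$ be strict local maximizers, and put $r_a=d(x_a)$. Take a small $n$-simplex around $x_a$, containing no other $x_b$, on whose boundary $\Sigma_a$ we have $d<r_a$. Triangulate $\Sigma_a$ so finely that each vertex can be given a label $j$ with $d_j<r_a$ on its star. The labels define a simplicial map $\lambda_a:\Sigma_a\to\Delta$, and hence an $(n-1)$-cycle $c_a$ of $\Delta$.

Let $y$ lie in a simplex of $\Sigma_a$ with label set $I$. Every point $\lambda$ of the face $I$ lies in a barycentric simplex given by a chain $I_0\subset\dots\subset I_s\subset I$. For $j\in I_0$, the function $d_j$ is less than $r_a$ at $y$ and at all $y_{I_l}$. It is therefore less than $r_a$ on $[y,\Phi(\lambda)]$. Thus $\Phi(c_a)$ lies in $\{d<r_a\}$ and is homologous there to $\Sigma_a$. Its winding number is $1$ about $x_a$, and $0$ about every other $x_b$ with $r_b\ge r_a$.

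Suppose that $\sum\mu_ac_a=0$ is a nontrivial relation. Among the indices with $\mu_b\ne0$ choose one with $r_b$ greatest. Winding numbers about $x_b$ give $\mu_b=0$, a contradiction. So $N$ is at most the dimension of the space of $(n-1)$-cycles of $\Delta$, which is $\binom{m-1}{n}$.

In the plane, each $x_a$ has nearest points on at least three obstacles. Otherwise some ray from $x_a$ would decrease none of the active $d_j$. Join each $x_a$ to its nearest points by segments. An interior point of such a segment has a unique nearest point, so the segments meet only at endpoints. Contracting the obstacles gives a simple bipartite planar graph. Hence $3N\le2(N+m)-4$. □

For the lower bound, the obstacles will surround a thin tunnel along the $t$-axis, in $n$ groups. The next lemma describes the width of the tunnel. The zeros of the width are indexed by $n$ digits, and the $p$-th group controls the $p$-th digit, whatever the other digits are.

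**Lemma 1.2.** *Let $n,k\ge2$ and $\varepsilon>0$. There are $\omega\in(0,1)$, a set $T\subset[0,\omega/2)$ of $k^n$ points, and families $\Psi_1,\dots,\Psi_n\subset C_c^\infty(-1,1)$, each consisting of $2k+1$ functions of $C^2$ norm less than $\varepsilon$, with the following properties.*

(a) *The function*
$$E(t)=t^2+\sum_{p=1}^n\min_{\psi\in\Psi_p}\psi(t)$$
*vanishes on $T$ and is negative on $[-\omega,\omega]\setminus T$.*

(b) *For each $\tau\in T$ there are two choices of $\psi_p\in\Psi_p$, $p=1,\dots,n$, both attaining all the minima at $\tau$. The derivative of $t^2+\sum\psi_p$ at $\tau$ is positive for one choice and negative for the other.*

**Proof.** Take $0<\sigma\le1/(8k)$ and put
$$T_0=\{0\},\qquad T_p=T_{p-1}+\sigma^p\{0,\dots,k-1\},\qquad T=T_n .$$
The set $T_p$ has $k^p$ points, at mutual distances at least $\sigma^p$. Put $\omega_p=2k\sigma^{p+1}$ for $0\le p<n$, $\omega_n=0$ and $\omega=\omega_0$. Then $\omega_p\le\sigma^p/4$ and $T\subset[0,\omega/2)$.

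At level $p\in\{1,\dots,n\}$ consider the $k$ disjoint *windows*
$$[i\sigma^p-\omega_p,\ i\sigma^p+\omega_p],\qquad 0\le i<k .$$
Their complement in $[-3k\sigma^p,3k\sigma^p]$ has $k+1$ components, whose closures we call *gaps*. We use $2k+1$ intervals $[\alpha,\beta]$ at this level: the gaps and the one-point intervals $\{i\sigma^p\}$.

Fix $\chi\in C_c^\infty(-\frac12,\frac12)$ with $\chi=1$ on $[-\frac14,\frac14]$. Let $\Psi_p$ consist of the functions
$$\psi_{\alpha,\beta}(t)=\sum_{\tau\in T_{p-1}}\chi\Big(\frac{t-\tau}{\sigma^{p-1}}\Big)\big(\alpha\beta-(\alpha+\beta)(t-\tau)\big).$$
The summands have disjoint supports, and $|\alpha|,|\beta|\le3k\sigma^p$. So the derivative of order $\nu\le2$ is $O(\sigma^{2p-1-\nu(p-1)})=O(\sigma)$. For small $\sigma$ the norms are less than $\varepsilon$.

Each family contains the zero function $\psi_{0,0}$. Moreover, for $\tau\in T_{p-1}$ and $s=t-\tau$,
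$$\psi_{\alpha,\beta}(t)=(s-\alpha)(s-\beta)-s^2\qquad\text{if }|s|\le\omega_{p-1}. \tag{1.1}$$

Let $t\in[-\omega,\omega]\setminus T$. Starting with $\tau_0=0$, choose $\tau_q=\tau_{q-1}+i_q\sigma^q$, $0\le i_q<k$, with $|t-\tau_q|\le\omega_q$, for as long as possible. Since $\omega_n=0$, this fails at some level $p\le n$. Then $s=t-\tau_{p-1}$ is interior to a gap $[\alpha,\beta]$ of level $p$.

At each level $q<p$ choose the interval $\{i_q\sigma^q\}$. By (1.1) it contributes $(t-\tau_q)^2-(t-\tau_{q-1})^2$. At level $p$ choose the gap, and at later levels choose the zero function. The sum telescopes:
$$t^2+\sum_q\psi_q(t)=(s-\alpha)(s-\beta). \tag{1.2}$$
This is negative, so $E(t)<0$.

Now let $t=\sum i_q\sigma^q\in T$, with partial sums $\tau_p$. Then $|t-\tau_p|\le\omega_p/2$ for all $p$. The number $s=t-\tau_{p-1}$ is interior to no interval of level $p$, and its distance from every endpoint is at least $|t-\tau_p|$. By (1.1), the minimum over $\Psi_p$ is attained by $\{i_p\sigma^p\}$. Telescoping gives $E(t)=(t-\tau_n)^2=0$. This proves (a).

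At level $n$, the minimum is also attained by the two gaps with endpoint $i_n\sigma^n$. For either of them, (1.2) holds near $t$ with $p=n$. The derivative is positive for the left gap and negative for the right one. This proves (b). □

**Lemma 1.3.** *Let $\Pi\subset\mathbf R^n$ be a convex body and $Z\subset int\,\Pi$ a finite set. Suppose that finitely many $C^1$ functions $g_j$ satisfy*
$$\min_jg_j=0\ \text{ on }Z,\qquad \min_jg_j<0\ \text{ on }\Pi\setminus Z. \tag{1.3}$$
*Suppose also that at each point of $Z$ the gradients of the vanishing $g_j$ positively span $\mathbf R^n$. Then (1.3) holds for all functions $\tilde g_j$ that agree with $g_j$ on $Z$ and are sufficiently close to $g_j$ in $C^1(\Pi)$.*

**Proof.** Let $x\in Z$. There is $c>0$ such that, for each unit vector $h$, some $g_j$ vanishing at $x$ has $\langle\nabla g_j(x),h\rangle\le-3c$. Take an open ball around $x$ on which all the gradients vary by less than $c$. If $\|\nabla\tilde g_j-\nabla g_j\|<c$, then $\tilde g_j$ strictly decreases from $0$ along the radius in direction $h$. Outside these finitely many balls, $\min g_j$ is bounded above by a negative constant. □

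The next lemma places all the functions of Lemma 1.2 on the boundary of one body. Let $J$ be an index set made of $n$ groups of $2k+1$ elements, and let $p(j)$ be the group of $j$.

**Lemma 1.4.** *Let $n\ge3$, $k\ge2$, $\kappa_1,\dots,\kappa_n\in(0,1)$ and $\varepsilon\in(0,\frac12)$. There is $\theta>0$ with the following property.*

*Let $M$ be an oval with principal curvatures less than $1$, and let $G$ be the signed distance to $bd\,M$, negative inside. Let $a_j$, $j\in J$, be distinct boundary points such that at $a_j$:*

- *the inner unit normal is $(0,w_j)$, with $\|w_j-u_{p(j)}\|<\theta$;*
- *the normal curvature in direction $e$ differs from $\kappa_{p(j)}$ by less than $\theta$;*
- *all principal curvatures lie in $[\varepsilon,1-\varepsilon]$.*

*Then for all small $\delta>0$ there is an oval $M_\delta=\{G_\delta\le0\}$, with principal curvatures less than $1$, such that:*

(a) *$G_\delta-G$ is smooth, has $C^1$ norm $O(\delta)$, and has Hessian of norm at most $\varepsilon/2$.*

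(b) *The interiors of the bodies $M_\delta-a_j$, $j\in J$, and of two further translates of $M_\delta$ cover $\frac1{2n}B$ except for exactly $k^n$ points. These points have norm $O(\delta)$. The two further translates contain unit balls with centers $e+O(\delta)$ and $-e+O(\delta)$ respectively.*

*If $M=-M$, one can have $M_\delta=-M_\delta$.*

**Proof.** *Step 1: a model.* Fix $\xi\in C_c^\infty(\mathbf R^{n-1})$ equal to $1$ near $0$, and put $\kappa=\frac12\sum\kappa_p$. Apply Lemma 1.2, and index its functions so that $\psi_j\in\Psi_{p(j)}$. Take them so small that $\kappa\psi_j(t)\xi(z)$, its gradient and its Hessian have norms at most $\varepsilon/4$. Define
$$g_j(t,z)=-\langle u_{p(j)},z\rangle+\tfrac12\kappa_{p(j)}t^2+\kappa\psi_j(t).$$
Since $\sum u_p=0$,
$$\sum_{p=1}^n\ \min_{p(j)=p}g_j(t,z)=\kappa E(t).$$

The map $z\mapsto(\langle u_p,z\rangle)_p$ is a bijection onto the vectors with zero sum. So for each $\tau\in T$ there is exactly one $z_\tau$ at which all $n$ minima vanish. Put $Z=\{(\tau,z_\tau):\tau\in T\}$. At any other point with $|t|\le\omega$, the minima have nonpositive sum and are not all zero. Hence (1.3) holds on
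$$\Pi=[-\omega,\omega]\times\{\|z\|\le R\},$$
where we fix $R$ greater than $3n$ and all $\|z_\tau\|$.

At a point of $Z$, sum the gradients for each of the two choices in Lemma 1.2(b). This gives positive multiples of $e$ and of $-e$. The $z$-components $-u_p$ positively span $\mathbf R^{n-1}$. So the gradients of the vanishing $g_j$ positively span $\mathbf R^n$, and Lemma 1.3 applies. Nothing chosen so far depends on $M$ or $\theta$.

*Step 2: the perturbation.* Let $\kappa'_j$ be the normal curvature at $a_j$ in direction $e$. By Taylor's formula, as $\delta\to0$,
$$H_j^\delta(t,z):=\delta^{-2}G\big(a_j+(\delta t,\delta^2z)\big)\longrightarrow-\langle w_j,z\rangle+\tfrac12\kappa_j't^2$$
in $C^1(\Pi)$. Therefore $g_j-H_j^\delta-\kappa\psi_j$ has $C^1(\Pi)$ norm $O(\theta)+o(1)$. The constant in $O(\theta)$ is independent of $M$.

For $\tau\in T$ fix $b_\tau\in C_c^\infty(-1,1)$ equal to $1$ at $\tau$ and to $0$ on the rest of $T$. Put
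$$\eta_j=\sum_{\tau\in T}(g_j-H_j^\delta-\kappa\psi_j)(\tau,z_\tau)\,b_\tau,\qquad
\phi_j(t,z)=\big(\kappa\psi_j(t)+\eta_j(t)\big)\xi(z),$$
$$G_\delta(x)=G(x)+\delta^2\sum_{j\in J}\phi_j\Big(\frac{x-a_j}{\delta}\Big).$$
The $C^2$ norm of $\eta_j$ is $O(\theta)+o(1)$. Since the $a_j$ are distinct, the summands have disjoint supports for small $\delta$. Choosing first $\theta$ and then $\delta$ small gives (a), and also $|G_\delta-G|\le\delta^2$.

The zero set of $G_\delta$ is a smooth normal graph over $bd\,M$. It differs from $bd\,M$ only within $O(\delta)$ of the points $a_j$. There its principal curvatures differ from those at $a_j$ by at most $\varepsilon/2+o(1)$, so they lie in $(0,1)$. Thus $M_\delta$ is an oval with principal curvatures less than $1$.

For small $\delta$ we have on $\Pi$
$$\tilde g_j(t,z):=\delta^{-2}G_\delta\big(a_j+(\delta t,\delta^2z)\big)=H_j^\delta(t,z)+\kappa\psi_j(t)+\eta_j(t).$$
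These functions agree with $g_j$ on $Z$, and their $C^1$ distance from $g_j$ is $O(\theta)+o(1)$. For small $\theta$ and $\delta$, Lemma 1.3 applies to them. Hence the interiors of the bodies $M_\delta-a_j$ cover the cylinder
$$|t|\le\delta\omega,\qquad\|z\|\le\delta^2R \tag{1.4}$$
except for exactly the $k^n$ points $(\delta\tau,\delta^2z_\tau)$.

*Step 3: the rest of the ball.* The body $M-a_j$ contains the unit ball with center $(0,w_j)$. So for every $x=(t,z)$,
$$G_\delta(a_j+x)\le\|x-(0,w_j)\|-1+\delta^2\le-\langle w_j,z\rangle+\tfrac12\|x\|^2+\delta^2 .$$
For small $\theta$ we have $\max_j\langle w_j,z\rangle\ge\|z\|/n$.

Suppose that $\|x\|\le1/(2n)$ and that $x$ is interior to no $M_\delta-a_j$. Since $\|z\|^2/2\le\|z\|/(2n)$, we obtain
$$\|z\|\le nt^2+2n\delta^2. \tag{1.5}$$
If $|t|\le\delta\omega$, then $x$ lies in the cylinder (1.4), so it is one of the $k^n$ points.

Now add the translate of $M_\delta$ whose point with least $t$-coordinate is $(\delta\omega/2,0)$. It contains the unit ball with center $(1+\delta\omega/2)e$. It contains none of the $k^n$ points, because $T\subset[0,\omega/2)$.

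If $t\ge\delta\omega$, then (1.5) gives $\|z\|\le t/2+2n\delta t/\omega\le t$ for small $\delta$. Put $s=t-\delta\omega/2$. Then $\|z\|^2\le t^2<t/2\le s\le1$, and so
$$(1-s)^2+\|z\|^2<1 .$$
Thus $x$ is interior to the added translate. The case $t\le-\delta\omega$ is covered in the same way by the translate whose point with greatest $t$-coordinate is $(-\delta\omega/2,0)$. This proves (b).

If $M=-M$, add the reflected perturbations at the points $-a_j$. Since $n\ge3$ and $\theta$ is small, no two $w_j$ are opposite. All the supports therefore remain disjoint, and the proof is unchanged. □

**Theorem 1.5.** *Let $n\ge3$, $k\ge2$ and $m=n(2k+1)+2$. Every convex body in $\mathbf R^n$ can be approximated arbitrarily well, in the Hausdorff metric, by an oval $D$ with the following property. There are $m$ pairwise disjoint translates of $D$ in the interior of a ball $C$ for which (P) has exactly $k^n$ global solutions. All of them are strict $\vee$-points.*

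**Proof.** Take $\theta$ from Lemma 1.4 with $\kappa_p=\frac12$ and $\varepsilon=\frac14$. Choose *distinct* unit vectors $w_j\in\mathbf R^{n-1}$ with $\|w_j-u_{p(j)}\|<\theta$. This is the step that is impossible in the plane. Write $\nu_j=(0,w_j)$.

Choose $0<\rho\le1/(6n)$ so that the $m$ unit vectors $\nu_j,\pm e$ are more than $4\rho$ apart. We may assume that the given body is an oval $D_*$ with $0$ in its interior. The assertion is invariant under scaling, so we may also assume that $D_*$ has diameter less than $\rho$ and principal curvatures greater than $1$.

We first put small spherical patches on $D_*$. Let $q_j^*$ be its boundary point with inner normal $\nu_j$. For small $\eta>0$ put
$$q_j=q_j^*+\eta\nu_j,\qquad f_j(y)=\|y-q_j-\nu_j\|^2-1 .$$
Let $f$ be the square of the gauge of $D_*$, minus $1$.

The body $D_*$ lies in $q_j^*+\nu_j+B$ and meets its boundary only at $q_j^*$. Hence, for small $\eta$, the function $f_j$ vanishes at $q_j$, while $f$ and all the other $f_i$ are negative there. Also, the body $\{f\le0,\ f_j\le0\text{ for all }j\}$ tends to $D_*$ as $\eta\to0$.

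For small $\gamma>0$, let $h$ be a smooth convex function with $h=0$ on $(-\infty,-\gamma]$, $h'>0$ on $(-\gamma,\infty)$ and $h(0)=1$. Put
$$D_0=\Big\{h(f)+\sum_jh(f_j)\le1\Big\}.$$
The defining function is smooth and convex, vanishes somewhere, and has positive definite Hessian wherever it is positive. So $D_0$ is an oval. It is as close to $D_*$ as we wish, and near $q_j$ it coincides with the unit ball $\{f_j\le0\}$.

The oval $M=D_0+B$ has principal curvatures less than $1$. At $a_j=q_j-\nu_j$ its inner normal is $\nu_j$, and all its principal curvatures equal $\frac12$. Apply Lemma 1.4, and write $M_\delta=D+B$ with $D$ an oval. Comparison of support functions shows that $D\to D_0$ as $\delta\to0$.

The $m$ translates in Lemma 1.4(b) have the form $D_i+B$, where $D_1,\dots,D_m$ are translates of $D$. We have $\nu_j\in D_0-a_j$, and the two remaining $D_i$ contain points $\pm e+O(\delta)$. So for small $\delta$, each $D_i$ lies within $2\rho$ of its own vector among $\nu_j,\pm e$. The $D_i$ are therefore pairwise disjoint and lie in the interior of $C=(1+3\rho)B$.

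A ball of radius at least $1$ in $S$ has its center in $3\rho B\subset\frac1{2n}B$ and outside every $int(D_i+B)$. Its center is thus one of the $k^n$ exceptional points. At each of these points $d=1$, since $d\ge1$ there and $d<1$ at all other points nearby. For small $\delta$ the unit balls around them lie in $int\,C$.

These $k^n$ points are therefore exactly the global solutions of (P). Their balls touch only the ovals $D_i$, so they are strict $\vee$-points. □

The solutions in Theorem 1.5 are strict local maximizers of $d$. Together with Theorem 1.1, this gives the bounds on $N(n,m)$ stated in the Introduction.

**Remark 1.6.** The regions just constructed are bounded and simply connected, and have smooth boundary, as assumed in [1]. If $D$ is exactly a ball, every strict local maximizer of $d$ is a vertex of the Voronoi diagram of the obstacle centers, so there are $O(m^{\lceil n/2\rceil})$ of them. An arbitrarily small Hausdorff perturbation of the common shape therefore raises the worst case to order $m^n$.

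## 2. OTHER RESULTS

Instead of perturbing the obstacles, one may perturb the norm and keep point obstacles. In that case the perturbation can be small even in curvature. The $C^2$ distance between bodies with $0$ in their interiors means the $C^2$ distance of their gauges on the unit sphere.

**Theorem 2.1.** *Let $n\ge3$, $k\ge2$ and $m=n(2k+1)+2$. Let $M$ be an oval with $0\in int\,M$. Arbitrarily $C^2$-close to $M$ there is an oval $M'$ of which $m$ translates enclose at least $k^n$ holes.*

*If $M=-M$, then $M'$ can be the unit ball of a norm $\|\cdot\|'$. There are then points $v_1,\dots,v_m$ such that $\min_i\|x-v_i\|'$ has at least $k^n$ strict local maximizers with the same value.*

**Proof.** Enlarge $M$ so that its principal curvatures are less than $1$. They then lie in $[\varepsilon,1-\varepsilon]$ for every sufficiently small $\varepsilon$. Let $\kappa_p$ be the normal curvature in direction $e$ at the point with inner normal $(0,u_p)$.

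Take $\theta$ from Lemma 1.4. By continuity, its hypotheses hold at the points with inner normals $(0,w_j)$, for distinct unit vectors $w_j$ close enough to $u_{p(j)}$. Put $M'=M_\delta$. By Lemma 1.4(a) and the implicit function theorem, its $C^2$ distance from $M$ is $O(\varepsilon)+o(1)$, with a constant depending only on $M$.

Let $M'+v_i$ be the translates in Lemma 1.4(b). In the symmetric case, $\min_i\|x-v_i\|'$ equals $1$ at the exceptional points and is smaller at all other points nearby. This proves the second assertion.

For the first, surround the exceptional points by small disjoint closed balls. For $\lambda<1$ close to $1$, the bodies $\lambda M'+v_i$ have the following property.

(H) *There are $k^n$ disjoint closed balls whose centers lie outside all the bodies and whose boundary spheres are covered by the interiors of the bodies.*

The centers then lie in distinct holes. Scaling by $1/\lambda$ gives (H) for translates of $M'$ itself. □

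In Theorems 1.5 and 2.1 the body depends on $k$. If only local solutions and holes are counted, a single body serves for all $k$. Here "most" means all outside a set of first Baire category in the Hausdorff metric.

**Theorem 2.2.** *Let $n\ge3$. Most convex bodies $D\subset\mathbf R^n$ have both of the following properties for every $k\ge2$, with $m=n(2k+1)+2$.*

(a) *There are $m$ pairwise disjoint translates $D_i$ of $D$ and $r>0$ such that $\bigcup(D_i+rB)$ has at least $k^n$ holes. In particular, $d$ has at least $k^n$ local maximizers with positive value.*

(b) *There are $m$ translates of $D$ whose union has at least $k^n$ holes.*

**Proof.** Fix $k$. Property (H) and disjointness both persist under small Hausdorff perturbations of convex bodies.

Hence the set of bodies $D$ having disjoint translates $D_i$ such that the $D_i+rB$ satisfy (H) for some $r$ is open. It is dense by the proof of Theorem 1.5, on taking $r$ slightly below the optimal radius.

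Likewise, the set of bodies having $m$ translates that satisfy (H) is open. It is dense by the proof of Theorem 2.1. Intersect these dense open sets over all $k$. □

By Kovalev's bound [2], the order $m^n$ of the number of holes in Theorems 2.1 and 2.2 is best possible.

**Remark 2.3.** The results determine the exponent of $m$, but not the leading constant. The solutions in Theorem 1.5 lie very close together, and neither the curvature of $D$ nor the complexity of its description is bounded as $k$ grows. The theorem therefore does not conflict with [4], and it gives no new lower bound for obstacles of bounded complexity, such as segments. We do not know whether the obstacle $D$, like the unit ball in Theorem 2.1, can be taken $C^2$-close to a Euclidean ball.
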